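\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}

\newcommand\mcE{\mathcal{E}}
\newcommand\mcI{\mathcal{I}}
\newcommand\mcJ{\mathcal{J}}
\newcommand\mcL{\mathcal{L}}
\newcommand\mcX{\mathcal{X}}
\newcommand\mcY{\mathcal{Y}}
\newcommand\E{\mathbb{E}}
\newcommand\1{\mathbf{1}}
\newcommand\pref{p_{\text{ref}}}
\newcommand\bd{\mathbf{d}}
\newcommand\bff{\mathbf{f}}
\newcommand\bg{\mathbf{g}}
\newcommand\bs{\mathbf{s}}
\newcommand\bu{\mathbf{u}}
\newcommand\bx{\mathbf{x}}
\newcommand\bz{\mathbf{z}}
\newcommand\bbeta{\boldsymbol{\beta}}
\newcommand\eps{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Demand Response Without an Error Floor:\\ Minimax Pricing Rates Under Aggregate Metering}
\author{Claude}
\date{Autonomous unpublished manuscript}

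\begin{document}
\maketitle

\begin{abstract}
This paper studies price-based demand response when an operator sets prices at $N$ nodes, does not know how customers react, and measures only the total power. The feedback strategy of Cavraro, Bernstein, and Dall'Anese reaches the optimal prices up to an error floor caused by noise and inaccurate sensitivities. The paper shows that occasional random probes, combined with a linearized price update, remove the floor. Suppose that the pre-event loads are known, the mean responses are linear with slopes in a known positive range, and the measurement variance is at most $\sigma^2$, where $\sigma^2\ge N$. Then the expected distance between dispatched and optimal prices is $O(\sqrt N(\sigma^2/t)^{1/3})$ at every time $t$. This holds for arbitrarily varying loads, with or without dual regularization. For nonlinear responses of H\"older smoothness $\alpha\ge2$ that keep the Lagrangian strongly convex, the exponent is $(\alpha-1)/(3\alpha-2)$ with constant loads and $(\alpha-1)/(3\alpha)$ with varying loads. For $N\ge2$ and $\sigma^2\le N^2$, matching lower bounds show that these worst-case rates are optimal in $t$, $N$, and $\sigma$.
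\end{abstract}

\section{Introduction}

Price-based demand response (DR) lets a system operator relieve a stressed feeder while customers keep control of their appliances. Its success depends on how customers react to prices. This reaction is random, differs between neighborhoods, and is poorly known. Moreover, the operator often sees only its sum, through one meter at the substation.

Cavraro, Bernstein, and Dall'Anese~\cite{CBD} formulated this task as a constrained problem with decision-dependent distributions~\cite{Perdomo,Wood}. Their Stochastic InPO algorithm is a primal-dual method that combines fixed sensitivity estimates with the measured feeder power. For linear mean responses, they prove that its expected distance from the optimum decays to a floor. The floor contains the estimation error and the noise level, and it diverges as the dual regularization vanishes.

Related work does not settle whether, or how fast, this floor can be removed. The later analysis in~\cite{Lauand} bounds the mean-square distance to performatively stable points, which generally differ from the optimum. The method in~\cite{Yu} learns sensitivities from aggregate loads by persistent excitation, and it converges almost surely to stationary points of a smoothed problem. Aggregate feedback is also used in~\cite{Li,Shang}, where all customers receive the same prices. For constrained location families,~\cite{Yan} obtains $O(\sqrt T)$ regret and constraint violation from samples of the entire random vector. In dynamic pricing, the optimal $\sqrt T$ regret~\cite{Broder,Keskin} corresponds to a root-mean-square price error of order $T^{-1/4}$. Finally, the sharp rates of gradient-free optimization~\cite{Polyak}, including those for additive models~\cite{Akhavan}, concern a returned estimate and assume that the objective is observed. In DR, every query is a price that customers pay, and the meter observes the constraint rather than the objective.

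This paper determines the best worst-case rate at which the \emph{dispatched} prices can approach the optimum. We assume known pre-event loads, positive sensitivities with known bounds, and a measurement variance of at most $\sigma^2$, where $\sigma^2\ge N$. The proposed algorithm has error $O(\sqrt N(\sigma^2/t)^\gamma)$ at every time $t$, with $\gamma$ given in Table~\ref{tab:rates}. The price bound has no floor and does not depend on the regularization, which may be zero. It also covers smooth nonlinear responses, provided that the Lagrangian remains strongly convex. We prove matching lower bounds for $N\ge2$ and $\sigma^2\le N^2$.

In the linear model of~\cite{CBD}, and for the mean error used there, the optimal exponent is $1/3$ rather than the familiar $1/4$. We also find the exact trade-off between the mean and root-mean-square exponents in that model.

\begin{table}[t]
\centering
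\caption{Optimal exponent $\gamma$ under Assumptions~\ref{as:noise}--\ref{as:curv}}
\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\hline
Response & Loads & Mean error & RMS error\\
\hline
Linear & constant or varying & $\frac13$ & $\frac14$\\
H\"older, $\alpha\ge2$ & constant & $\frac{\alpha-1}{3\alpha-2}$ & $\frac14$\\
H\"older, $\alpha\ge2$ & varying & $\frac{\alpha-1}{3\alpha}$ & $\frac{\alpha-1}{4\alpha-1}$\\
\hline
\end{tabular}
\end{table}

Sections~\ref{sec:model} and~\ref{sec:dr} describe the model and the pricing problem. Section~\ref{sec:alg} presents the algorithm, its guarantees, and the lower bounds. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\emph{Notation:} Boldface letters are vectors, and $\1$ is the all-ones vector. The Euclidean norm is $\|\cdot\|$, and $[\cdot]_{\mcI}$ is the projection onto $\mcI$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the model constants listed in Section~\ref{sec:dr}.

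\section{Model and Aggregate Measurements}\label{sec:model}

We adopt the feeder model of~\cite{CBD}. At time $t$, node $n\in\{1,\dots,N\}$ receives an adjustment $x_n(t)$ to the retail rate $\pi$. The adjustment lies in an interval $\mcI=[x_{\min},x_{\max}]$ of width $W>0$, and we set $\mcX=\mcI^N$.

The flexible load of node $n$ has pre-event value $\delta_n$. Under the adjustment $x$, it becomes a random variable $w_n$ with mean $\mu_n(x)$. We work with the unknown mean reduction
\[
f_n(x):=\delta_n-\mu_n(x).
\]
Let $d_n(t)$ be the net demand at zero adjustment, written $d_n^{\text{pre}}$ in~\cite{CBD}. The measured feeder power is
\[
p_0(t)=\sum_n s_n\big(d_n(t)-\delta_n+w_n(t)\big),
\]
with known coefficients $0<s_{\min}\le s_n\le s_{\max}$. The operator wants its mean to stay below $\pref(t)$.

The sequences $\bd(t)$ and $\pref(t)$ are deterministic but otherwise arbitrary, and their current values are known when $\bx(t)$ is chosen. We speak of \emph{constant loads} if neither depends on $t$. The price update of~\cite{CBD} also uses $\bd$; a one-step delay is treated in Remark~\ref{rem:delay}.

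The only feedback is the measured reduction
\begin{equation}\label{eq:y}
y(t):=\bs^\top\bd(t)-p_0(t)=F(\bx(t))+\zeta(t),
\end{equation}
where $F(\bx):=\sum_n s_nf_n(x_n)$ and $\zeta(t)$ is noise.

\begin{assumption}\label{as:noise}
Given the past and the operator's random draws up to time $t$, the noise $\zeta(t)$ has zero mean and variance at most $\sigma^2$. The bound $\sigma^2$ is known and $\sigma^2\ge N$.\hfill$\Box$
\end{assumption}

\begin{assumption}\label{as:resp}
There are known constants such that $0<\beta_{\min}\le f_n'\le\beta_{\max}$ on $\mcI$. In addition, one of the following holds for all $n$.

(L) $f_n(x)=\beta_nx$.

(H) $0\in\mcI$, $f_n(0)=0$, and $f_n$ is twice continuously differentiable. For a known $\alpha\ge2$ and $r:=\lceil\alpha\rceil-1$, the derivative $f_n^{(r)}$ exists and satisfies
\[
|f_n^{(r)}(x)-f_n^{(r)}(x')|\le H|x-x'|^{\alpha-r}
\]
for all $x,x'\in\mcI$.\hfill$\Box$
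\end{assumption}

\begin{remark}
Case (L) is the response model of~\cite{CBD}. There $w_n\in[0,\delta_n]$, so Assumption~\ref{as:noise} holds automatically. For bounded $\delta_n$, one can take $\sigma^2$ of order $N$ when the nodes respond independently, and of order $N^2$ in general. The noise distribution may depend on the prices. Bounds on $\bbeta$ enter~\cite{CBD} through its step-size condition.\hfill$\Box$
\end{remark}

\section{The Demand Response Problem}\label{sec:dr}

The operator buys energy at price $\pi_0$ and penalizes adjustments with a weight $\kappa\ge0$. Put $m_n:=\pi-\pi_0s_n$ and $\tilde p_0:=\bs^\top\bd-\pref$. Up to a constant, the expected cost in~\cite{CBD} is
\[
\Phi(\bx)=\sum_n\Big((x_n+m_n)f_n(x_n)-d_nx_n+\frac\kappa2x_n^2\Big),
\]
and the pricing problem reads
\begin{equation}\label{eq:prob}
\min_{\bx\in\mcX}\ \Phi(\bx)\quad\text{s.t.}\quad\tilde p_0-F(\bx)\le0 .
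\end{equation}
For $\eta\ge0$ and a closed interval $\mcY\subseteq[0,\Lambda]$, consider the Lagrangian
\begin{equation}\label{eq:lag}
\mcL(\bx,\lambda)=\Phi(\bx)+\lambda\big(\tilde p_0-F(\bx)\big)-\frac\eta2\lambda^2
\end{equation}
on $\mcX\times\mcY$. The last assumption bounds its curvature in the prices.

\begin{assumption}\label{as:curv}
There are known $0<\nu\le L$ such that
\[
\nu\le\kappa+2f_n'(x)+(x+m_n-\lambda s_n)f_n''(x)\le L
\]
for all $n$, $x\in\mcI$, and $\lambda\in\mcY$.\hfill$\Box$
\end{assumption}

In case (L), this holds with $\nu=\kappa+2\beta_{\min}$ and $L=\kappa+2\beta_{\max}$.

By convexity and compactness, $\mcL$ has a saddle point $\bz^\star=(\bx^\star,\lambda^\star)$. We write $\bz^\star(t)$ when the loads vary. The price $\bx^\star$ is unique, and so is $\lambda^\star$ if $\eta>0$. For $\eta>0$, this is the target of~\cite{CBD}. For $\eta=0$, the price $\bx^\star$ solves~\eqref{eq:prob} itself whenever $\mcY$ contains a Lagrange multiplier.

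The \emph{model constants} are $\mcI$, $\Lambda$, $\pi$, $\pi_0$, $\kappa$, $s_{\min}$, $s_{\max}$, $\beta_{\min}$, $\beta_{\max}$, $\nu$, $L$, $\alpha$, and $H$. They do not include $N$, $\sigma$, $\eta$, the loads, or the power limit.

For comparison, we recall Propositions~1 and~2 of~\cite{CBD}. In case (L), with $\eta>0$, a fixed estimate $\hat\bbeta$, and a small step size $\epsilon$, they bound $\E\|\bz(t)-\bz^\star(t)\|$ by a geometric transient plus
\begin{equation}\label{eq:old}
\frac{\Delta+\epsilon\,(B\|\hat\bbeta-\bbeta\|+\bar e_\xi)}{1-c(\epsilon)} .
\end{equation}
Here $B$ is a constant, $\bar e_\xi$ bounds $\E|\zeta(t)|$, and $\Delta=\sup_t\|\bz^\star(t)-\bz^\star(t-1)\|$. Their contraction factor satisfies $1-\epsilon\eta\le c(\epsilon)<1$. Hence~\eqref{eq:old} is at least $(B\|\hat\bbeta-\bbeta\|+\bar e_\xi)/\eta$ for every admissible step size.

\section{Online Probing and Pricing Algorithm}\label{sec:alg}

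The algorithm draws on known tools. Its price update is the gradient mapping for max-type functions~\cite[Sec.~2.3]{Nesterov}, which is closely related to feedback optimization with linearized output constraints~\cite{Haberle,Yu}. Its estimates use simultaneous perturbations~\cite{Spall} and polynomial kernels~\cite{Polyak}, as in the additive setting of~\cite{Akhavan}. Separating a few experiments from ordinary operation is standard in pricing~\cite{Broder}. Our contributions are an error bound for the update that is uniform in $N$ and $\eta$, probing designs that attain Table~\ref{tab:rates}, and the matching lower bounds.

\subsection{Online stochastic algorithm}

\emph{Price update.} Let $\bu\in\mcX$. Suppose that we have estimates $\hat f_n$ of $f_n(u_n)$, $\hat\beta_n\in[\beta_{\min},\beta_{\max}]$ of $f_n'(u_n)$, and $\hat F$ of $F(\bu)$. Define
\begin{subequations}\label{eq:step}
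\begin{align}
g_n(\lambda)&=\hat f_n+(u_n+m_n-\lambda s_n)\hat\beta_n+\kappa u_n-d_n,\\
\tilde x_n(\lambda)&=\big[u_n-g_n(\lambda)/(2L)\big]_{\mcI},\\
\varphi(\lambda)&=\tilde p_0-\hat F-\eta\lambda-\sum_ns_n\hat\beta_n\big(\tilde x_n(\lambda)-u_n\big).
\end{align}
\end{subequations}
Let $\lambda^+$ be the smallest $\lambda\in\mcY$ with $\varphi(\lambda)\le0$, or $\max\mcY$ if there is none. The update returns $\lambda^+$ and $\bu^+:=\tilde\bx(\lambda^+)$. The function $\varphi$ is continuous, nonincreasing, and piecewise affine, so $\lambda^+$ is found by sorting at most $2N$ breakpoints.

\emph{Epochs.} Choose $q\in[1,2]$, the moment of the error to be controlled. Set $\theta=0$ and $r=1$ in case (L), and $\theta=1/(\alpha-1)$ in case (H). Define
\begin{equation}\label{eq:gamma}
\gamma_{\rm s}=\frac1{q+2+(2-q)\theta},\qquad
\gamma_{\rm d}=\frac1{q+2+3\theta}.
\end{equation}
In case (H) with constant loads, we use the \emph{local design} below and $\gamma=\gamma_{\rm s}$. Otherwise, we use the \emph{global design} and $\gamma=\gamma_{\rm d}$. The two exponents agree in case (L).

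Let $c:=(1-\nu/(4L))^{1/2}$ and $\rho:=(1+c)/2$. Epoch $k=0,1,\dots$ has parameters
\begin{equation}\label{eq:epoch}
\eps_k=\rho^k,\qquad h_k=\eps_k^\theta,\qquad M_k=\lceil\sigma^2\eps_k^{-1/\gamma}\rceil .
\end{equation}
It consists of $M_k$ slots of two consecutive time steps. We omit the index $k$ when describing a single epoch.

\emph{Probes.} Each slot is independently a probe of type $j\in\{0,1\}$ with probability $b_j$, and an ordinary slot otherwise. A probe of type $j$ dispatches two vectors $\bx$ and $\bx'$. Their $2N$ entries are independent, with $x_n,x_n'\sim Q_{n,j}$. Let $D$ be the first measurement~\eqref{eq:y} minus the second. For weight functions $v_{n,j}$, set
\begin{subequations}\label{eq:est}
\begin{gather}
Z_{n,j}=\frac1{s_nb_jM}\sum_{\text{probes of type }j}D\,v_{n,j}(x_n),\\
\hat f_n=Z_{n,0},\quad\hat\beta_n=[Z_{n,1}]_{[\beta_{\min},\beta_{\max}]},\quad\hat F=\bs^\top\hat\bff .
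\end{gather}
\end{subequations}

To define the weights, let $P_0,\dots,P_r$ be the orthonormal polynomials of the uniform distribution on $\mcI$. For $h\in(0,1]$, put $\mcJ(u,h):=\{u+h(x-u):x\in\mcI\}$. The kernel $K_j(\cdot\,;u,h)$ vanishes outside $\mcJ(u,h)$, and for $x\in\mcI$ it is given by
\begin{equation}\label{eq:kernel}
K_j\big(u+h(x-u);u,h\big)=h^{-j}\sum_{i=0}^rP_i^{(j)}(u)P_i(x).
\end{equation}

In the global design, $b_0=b_1=\eps^q/2$, every $Q_{n,j}$ is uniform on $\mcI$, and
\begin{align*}
v_{n,0}(x)&=h^{-2}\big(K_0(x;u_n,h^2)-K_0(x;0,h^2)\big),\\
v_{n,1}(x)&=h^{-1}K_1(x;u_n,h).
\end{align*}
These probes do not depend on $\bu$. The stored data of an epoch therefore give estimates at any $\bu\in\mcX$.

In the local design, $\bu$ is the nominal price of the epoch, $b_0=\eps^q/2$, and $b_1=(\eps/h)^q/2$. The law $Q_{n,0}$ is uniform on $\{0,u_n\}$, and $Q_{n,1}$ is uniform on $\mcJ(u_n,h)$. The weights are
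\[
v_{n,0}(x)=2\big(1_{\{x=u_n\}}-1_{\{x=0\}}\big),\quad v_{n,1}(x)=K_1(x;u_n,h).
\]
Since $\eps\le h\le1$, both designs have $b_0+b_1\le1$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{\emph{Probing with linearized price updates}}\label{alg}
\textbf{Initialization}: Choose $q\in[1,2]$, $\bu_0\in\mcX$, $\lambda_0\in\mcY$.

\textbf{Real-time operation}: for $t\ge1$, with $k$ the current epoch:

\quad[S1] If a new slot starts, draw its type.

\quad[S2] For $i=0,\dots,k-1$, obtain $(\bu_{i+1},\lambda_{i+1})$ from $\bu_i$ by~\eqref{eq:step}. Use $\bd(t)$, $\pref(t)$, and the estimates~\eqref{eq:est} of epoch $i$ at $\bu_i$. Set $\lambda(t)=\lambda_k$.

\quad[S3] Dispatch the nominal price $\bx(t)=\bu_k$ in an ordinary slot, and a probing vector otherwise.

\quad[S4] Measure $p_0(t)$. In a probe, store $\bx(t)$ and $y(t)$.
\end{algorithm}

\subsection{Discussion}

With constant loads, [S2] amounts to one new update per epoch. With varying loads, it repeats $O(\log t)$ updates on stored data. No initial sensitivity estimate is needed.

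A heuristic balance explains the linear case. Probing a fraction $b$ of the time adds about $b$ to the mean error of each node. It also estimates each sensitivity to within about $\sigma/\sqrt{bt}$. The two terms agree when $b=(\sigma^2/t)^{1/3}$. By contrast, a perturbation of amplitude $a$ at every step adds about $a$ and gives accuracy $\sigma/(a\sqrt t)$, which leads to $(\sigma^2/t)^{1/4}$.

Probing has an operational cost, since an individual probe may exceed the power limit. As in~\cite{CBD}, the guarantees hold in expectation, and they include the probes. They become informative once $t$ is large relative to $\sigma^2$. Because the loads may vary arbitrarily, $t$ can count steps over many DR events, provided that the curves $f_n$ stay fixed.

\subsection{Convergence}

We measure the error by
\[
e(t):=\|\bx(t)-\bx^\star(t)\|+\min\{\eta,1\}\,|\lambda(t)-\lambda^\star(t)|,
\]
where $\bx(t)$ is the price actually dispatched. For $\eta>0$, the error $\|\bz(t)-\bz^\star(t)\|$ of~\cite{CBD} is at most $e(t)/\min\{\eta,1\}$. We first consider constant loads.

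\begin{proposition}[Convergence with constant loads]\label{prop:static}
Let Assumptions~\ref{as:noise}--\ref{as:curv} hold, and let the loads be constant. For every $\eta\ge0$, Algorithm~\ref{alg} with parameter $q\in[1,2]$ satisfies
\[
\big(\E[e(t)^q]\big)^{1/q}\le C\sqrt N\Big(\frac{\sigma^2}t\Big)^{\gamma_{\rm s}}
\]
for all $t\ge1$.\hfill$\Box$
\end{proposition}

The next result places no bound on the variation of the loads.

\begin{proposition}[Tracking with varying loads]\label{prop:dynamic}
Let Assumptions~\ref{as:noise}--\ref{as:curv} hold, and let $\bd(t)$ and $\pref(t)$ be arbitrary. For every $\eta\ge0$, Algorithm~\ref{alg} with the global design and $q\in[1,2]$ satisfies
\[
\big(\E[e(t)^q]\big)^{1/q}\le C\sqrt N\Big(\frac{\sigma^2}t\Big)^{\gamma_{\rm d}}
\]
for all $t\ge1$.\hfill$\Box$
\end{proposition}

In case (L) with $q=1$, both results read
\[
\E[e(t)]\le C\sqrt N(\sigma^2/t)^{1/3},
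\]
so none of the three terms in~\eqref{eq:old} persists. Moreover, $|F(\bx)-F(\bx^\star)|\le C\sqrt N\|\bx-\bx^\star\|$. The mean feeder power per node thus approaches its optimal value at the rate $(\sigma^2/t)^\gamma$.

\begin{remark}\label{rem:delay}
If the loads are known with a delay of one step, run [S2] with the data of time $t-1$. The bound then holds relative to $\bx^\star(t-1)$. The price error grows by at most $\Delta_x:=\sup_t\|\bx^\star(t)-\bx^\star(t-1)\|$, compared with $\Delta/(1-c(\epsilon))$ in~\eqref{eq:old}.\hfill$\Box$
\end{remark}

When probing is not acceptable, the update~\eqref{eq:step} still removes the dependence on $\eta$ from the bound on the price error.

\begin{proposition}[Operation without probes]\label{prop:noprobe}
Let Assumption~\ref{as:resp} hold in case (L), and let $\E|\zeta(t)|\le\bar e_\xi$. Fix $\hat\bbeta\in[\beta_{\min},\beta_{\max}]^N$ and $\bx(0)\in\mcX$. Obtain $\bx(t+1)$ from $\bu=\bx(t)$ by~\eqref{eq:step}, with the loads of time $t$, $\hat f_n=\hat\beta_nx_n(t)$, and $\hat F=y(t)$. Then
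\begin{multline*}
\E\|\bx(t)-\bx^\star(t)\|\le c^t\|\bx(0)-\bx^\star(0)\|\\
+C\big(\Delta_x+\|\hat\bbeta-\bbeta\|+\bar e_\xi\big)
\end{multline*}
for all $\eta\ge0$ and $t\ge0$. Neither $c<1$ nor $C$ depends on $\eta$ or $N$.\hfill$\Box$
\end{proposition}

\subsection{Optimality}

A \emph{policy} is any rule, possibly randomized, that selects $\bx(t)$ from the earlier measurements and the loads and limits revealed so far. For the lower bounds, we fix the model constants
\begin{equation}\label{eq:ref}
\begin{gathered}
\bs=\1,\quad\pi=2,\quad\pi_0=\kappa=H=1,\quad\mcY=[0,2],\\
[\beta_{\min},\beta_{\max}]=[\tfrac12,\tfrac32],\quad\nu=2,\quad L=4,
\end{gathered}
\end{equation}
with $\mcI=[2,5]$ in case (L) and $\mcI=[0,5]$ in case (H). The worst-case error of a policy is
\[
R_q(t):=\sup\big(\E\|\bx(t)-\bx^\star(t)\|^q\big)^{1/q}.
\]
The supremum is over all instances that satisfy Assumptions~\ref{as:noise}--\ref{as:curv} in the case considered, with either constant or varying loads.

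\begin{proposition}[Matching lower bounds]\label{prop:lower}
Let $N\ge2$, $N\le\sigma^2\le N^2$, $\eta\ge0$, and $q\in[1,2]$. Put $\gamma=\gamma_{\rm s}$ for constant loads and $\gamma=\gamma_{\rm d}$ for varying loads. There is $c_0>0$, depending at most on $\alpha$, such that every policy satisfies
\begin{multline}\label{eq:lower}
\max\Big\{R_q(T+1),\Big(\frac1T\sum_{t=1}^TR_q(t)^q\Big)^{1/q}\Big\}\\
\ge c_0\sqrt N(\sigma^2/T)^\gamma
\end{multline}
for all integers $T\ge\sigma^2$. Consequently,
\[
\limsup_{t\to\infty}\frac{R_q(t)}{\sqrt N(\sigma^2/t)^\gamma}\ge\frac{c_0}2
\]
for every policy.\hfill$\Box$
\end{proposition}

Thus, among guarantees that hold at all times, Propositions~\ref{prop:static} and~\ref{prop:dynamic} are optimal up to constants. In case (L), the hard instances have $w_n\in[0,\delta_n]$, as in~\cite{CBD}, and their nodes are independent when $\sigma^2=N$. In case (H) with varying loads, they use a single load jump.

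The last result shows that improving on the exponent $1/4$ in the mean must worsen the root-mean-square error. The parameter $q$ traces this trade-off exactly.

\begin{proposition}[Mean versus root-mean-square error]\label{prop:trade}
Consider case (L) with constant loads. Fix $N$, $\sigma$, and $\eta$ as in Proposition~\ref{prop:lower}, and let $q\in[1,2)$. Algorithm~\ref{alg} has
\[
R_1(t)=O\big(t^{-\frac1{q+2}}\big),\qquad R_2(t)=O\big(t^{-\frac q{2q+4}}\big).
\]
No policy that satisfies the first bound has $R_2(t)=o(t^{-q/(2q+4)})$.\hfill$\Box$
\end{proposition}

\section{An Analytical Example}\label{sec:ex}

The following example shows that the floor of the Stochastic InPO cannot be removed by a sharper analysis. Take case (L) with the constants~\eqref{eq:ref}, $N$ even, and $d_n=9$. Half of the nodes have $\beta_n=3/2$, and the others have $\beta_n=1/2$. The responses have independent, centered fluctuations bounded by one, so we may take $\sigma^2=N$. Choose $\pref$ so that $\tilde p_0=45N/16+\eta$.

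At $\lambda=1$, the Lagrangian is minimized by $x_n^\star=9/(1+2\beta_n)$. This equals $9/4$ in the first group and $9/2$ in the second. Since $F(\bx^\star)=45N/16$, the pair $(\bx^\star,1)$ is a saddle point.

Run the Stochastic InPO from equal initial prices, with the sign approximation $\hat\bbeta=\1$ of~\cite{CBD}. All nodes perform the same update, so their prices remain equal. Hence
\[
\|\bx(t)-\bx^\star\|\ge\tfrac98\sqrt N
\]
for every time, step size, and noise realization. With the same meter, Algorithm~\ref{alg} with $q=1$ gives $\E\|\bx(t)-\bx^\star\|\le C\sqrt N(N/t)^{1/3}$.

\section{Conclusion}\label{sec:conc}

Under Assumptions~\ref{as:noise}--\ref{as:curv} and with known pre-event loads, one feeder measurement per step suffices to drive nodal prices to the optimum. This paper identified the optimal worst-case rates for linear and smooth nonlinear responses, with constant and varying loads. The analysis relies on a linear power-flow model and time-invariant response curves, and its constants are not optimized. Numerical tuning, and probes that respect the power limit at every step, are left for future work.

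\appendix

We first analyze the price update and the estimates. The upper bounds follow from these two lemmas, and the lower bounds are proved last.

Write $\bff(\bu)$ and $\bff'(\bu)$ for the vectors with entries $f_n(u_n)$ and $f_n'(u_n)$. With $\Psi(z):=\min\{|z|,\sqrt{|z|}\}$, define the estimation error
\[
\mcE:=\|\hat\bff-\bff(\bu)\|+\|\hat\bbeta-\bff'(\bu)\|+\Psi\big(\hat F-F(\bu)\big).
\]

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:resp} and~\ref{as:curv}, the update~\eqref{eq:step} satisfies
\begin{align*}
\|\bu^+-\bx^\star\|&\le c\|\bu-\bx^\star\|+C\mcE,\\
\min\{\eta,1\}|\lambda^+-\lambda^\star|&\le C\big(\|\bu-\bx^\star\|+\mcE\big)
\end{align*}
for all $\eta\ge0$.\hfill$\Box$
\end{lemma}

\begin{IEEEproof}
By continuity of $\varphi$, the definition of $\lambda^+$ gives
\begin{equation}\label{eq:vi}
\varphi(\lambda^+)(\lambda-\lambda^+)\le0\quad\text{for all }\lambda\in\mcY .
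\end{equation}
Let $\varphi^\circ$ and $(\bu^\circ,\lambda^\circ)$ be the function and the output obtained when $\hat F$ is replaced by $F(\bu)$. We bound this output first, and then compare it with $(\bu^+,\lambda^+)$.

\emph{Step 1: exact power level.} Define
\[
\ell(\bx,\lambda):=\mcL(\bu,\lambda)+\bg(\lambda)^\top(\bx-\bu).
\]
The point $\bu^\circ$ minimizes the $2L$-strongly convex function $\ell(\cdot,\lambda^\circ)+L\|\cdot-\bu\|^2$ over $\mcX$. Also, $\partial_\lambda\ell(\bu^\circ,\lambda^\circ)=\varphi^\circ(\lambda^\circ)$. By~\eqref{eq:vi} and concavity, $\lambda^\circ$ maximizes $\ell(\bu^\circ,\cdot)$ over $\mcY$. With $a=\|\bx^\star-\bu\|$ and $b=\|\bu^\circ-\bu\|$, these two facts give
\begin{equation}\label{eq:three}
\ell(\bu^\circ,\lambda^\star)+Lb^2+L\|\bu^\circ-\bx^\star\|^2\le\ell(\bx^\star,\lambda^\circ)+La^2 .
\end{equation}

Let $G:=\max_{\lambda\in\mcY}\|\bg(\lambda)-\nabla_\bx\mcL(\bu,\lambda)\|$. The $n$th entry of this difference is
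\[
\hat f_n-f_n(u_n)+(u_n+m_n-\lambda s_n)\big(\hat\beta_n-f_n'(u_n)\big),
\]
so $G\le C\mcE$. Assumption~\ref{as:curv} and the saddle-point property of $\bz^\star$ yield
\begin{align*}
\ell(\bu^\circ,\lambda^\star)&\ge\mcL(\bu^\circ,\lambda^\star)-\tfrac L2b^2-Gb,\\
\ell(\bx^\star,\lambda^\circ)&\le\mcL(\bx^\star,\lambda^\circ)-\tfrac\nu2a^2+Ga,\\
\mcL(\bu^\circ,\lambda^\star)&\ge\mcL(\bx^\star,\lambda^\star)\ge\mcL(\bx^\star,\lambda^\circ)+\tfrac\eta2(\lambda^\circ-\lambda^\star)^2 .
\end{align*}
Insert these in~\eqref{eq:three}, and use $Ga\le\nu a^2/4+G^2/\nu$ and $Gb\le Lb^2/2+G^2/(2L)$. Since $L-\nu/4=Lc^2$, we obtain
\[
L\|\bu^\circ-\bx^\star\|^2+\tfrac\eta2(\lambda^\circ-\lambda^\star)^2\le Lc^2a^2+CG^2 .
\]
As $\min\{\eta,1\}\le\sqrt\eta$, both claims hold for $(\bu^\circ,\lambda^\circ)$.

\emph{Step 2: inexact power level.} Let $z=\hat F-F(\bu)$, so that $\varphi=\varphi^\circ-z$. The two outputs coincide if $\lambda^+=\lambda^\circ$, so assume otherwise. Adding~\eqref{eq:vi} for the two updates gives
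\[
\big(\varphi^\circ(\lambda^\circ)-\varphi^\circ(\lambda^+)\big)(\lambda^+-\lambda^\circ)\le|z|\,|\lambda^+-\lambda^\circ| .
\]
The first factor equals $\sum_ns_n\hat\beta_n(u_n^+-u_n^\circ)+\eta(\lambda^+-\lambda^\circ)$. Every $\tilde x_n(\cdot)$ is nondecreasing, so each nonzero term has the sign of $\lambda^+-\lambda^\circ$. Therefore
\[
s_{\min}\beta_{\min}\|\bu^+-\bu^\circ\|_1+\eta|\lambda^+-\lambda^\circ|\le|z| .
\]
The entries of $\bu^+-\bu^\circ$ have magnitude at most $W$. Its Euclidean norm is thus bounded both by $\|\bu^+-\bu^\circ\|_1$ and by $(W\|\bu^+-\bu^\circ\|_1)^{1/2}$. Hence $\|\bu^+-\bu^\circ\|\le C\Psi(z)$. Likewise,
\[
\min\{\eta,1\}|\lambda^+-\lambda^\circ|\le\min\{|z|,\Lambda\}\le C\Psi(z).
\]
The triangle inequality completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{as:noise} and~\ref{as:resp} hold. Let $\bu\in\mcX$ be determined by the history before epoch $k$, and let it be the nominal price if the design is local. Given that history, the estimates~\eqref{eq:est} of epoch $k$ at $\bu$ satisfy $\E[\mcE^2]\le CN\eps_k^2$.\hfill$\Box$
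\end{lemma}

\begin{IEEEproof}
We condition on the history before the epoch and drop the index $k$.

\emph{Step 1: the weights.} By~\eqref{eq:kernel}, $|K_j(\cdot\,;u,h)|\le Ch^{-j}$ for $u\in\mcI\cup\{0\}$. Let $P$ be a polynomial of degree at most $r$. Expanding $x\mapsto P(u+h(x-u))$ in the basis $P_i$ shows that the average of $K_jP$ over $\mcJ(u,h)$ is $P^{(j)}(u)$.

In case (H), $f_n$ differs from its Taylor polynomial of degree $r$ at $u$ by at most $Ch^\alpha$ on $\mcJ(u,h)$. The average of $K_jf_n$ is then within $Ch^{\alpha-j}$ of $f_n^{(j)}(u)$. In case (L), we have $h=1$ and $\mcJ(u,1)=\mcI$, and the average is exact. This remains true for $u=0\notin\mcI$.

Take $x_n\sim Q_{n,j}$ and write $v_{n,j}=v_{n,j}(x_n)$. A uniform point of $\mcI$ lies in $\mcJ(u,h)$ with probability $h$. Also, $f_n(0)=0$, and in case (H) we have $h^{\alpha-1}=\eps$ and $h^{2\alpha}\le\eps^2$. Both designs therefore have $\E[v_{n,j}]=0$ and
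\begin{equation}\label{eq:bias}
\begin{aligned}
|\E[f_n(x_n)v_{n,0}]-f_n(u_n)|&\le C\eps^2,\\
|\E[f_n(x_n)v_{n,1}]-f_n'(u_n)|&\le C\eps .
\end{aligned}
\end{equation}

In the global design, $\E[v_{n,0}^2]\le Ch^{-2}$ and $\E[v_{n,1}^2]\le Ch^{-3}$, so $\E[v_{n,j}^2]/b_j\le C\eps^{-q}h^{-3}$. In the local design, $\E[v_{n,j}^2]\le Ch^{-2j}$, so $\E[v_{n,j}^2]/b_j\le C\eps^{-q}h^{q-2}$. In both cases,~\eqref{eq:gamma} and~\eqref{eq:epoch} give
\begin{equation}\label{eq:var}
\frac{\sigma^2\,\E[v_{n,j}^2]}{b_jM}\le C\eps^2 .
\end{equation}

\emph{Step 2: one probe.} Condition also on the earlier slots, and consider a probe of type $j$. Then $D=\sum_nA_n+\zeta-\zeta'$, where $A_n=s_n(f_n(x_n)-f_n(x_n'))$ and $\zeta,\zeta'$ are the two noises. Note that $|A_n|\le\bar A:=s_{\max}\beta_{\max}W$. Independence of the entries, $\E[v_{n,j}]=0$, and Assumption~\ref{as:noise} give
\begin{equation}\label{eq:mean}
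\E[Dv_{n,j}]=s_n\E[f_n(x_n)v_{n,j}].
\end{equation}

For a set $S$ of nodes, put $B_n=v_{n,j}$ if $n\in S$ and $B_n=0$ otherwise. The pairs $(A_n,B_n)$ are centered and independent across $n$. Expanding and applying the Cauchy--Schwarz inequality,
\begin{align*}
&\E\Big[\Big(\sum_nA_n\Big)^2\Big(\sum_nB_n\Big)^2\Big]=\sum_n\E[A_n^2B_n^2]\\
&\qquad+\sum_{n\ne n'}\big(\E[A_n^2]\E[B_{n'}^2]+2\E[A_nB_n]\E[A_{n'}B_{n'}]\big)\\
&\quad\le3\bar A^2N\sum_n\E[B_n^2].
\end{align*}
The variables $B_n$ are determined before both measurements. Hence $\E[(\zeta-\zeta')^2(\sum_nB_n)^2]\le4\sigma^2\sum_n\E[B_n^2]$. Since $N\le\sigma^2$,
\begin{equation}\label{eq:second}
\E\Big[D^2\Big(\sum_{n\in S}v_{n,j}\Big)^2\Big]\le C\sigma^2\sum_{n\in S}\E[v_{n,j}^2].
\end{equation}

\emph{Step 3: the epoch.} The sum $\sum_{n\in S}s_nZ_{n,j}$ is the average over the $M$ slots of
\[
b_j^{-1}1_{\{\text{type }j\}}D\sum_{n\in S}v_{n,j}.
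\]
By~\eqref{eq:mean}, these terms have the same conditional mean whatever happened in earlier slots, so they are uncorrelated. From~\eqref{eq:second} and~\eqref{eq:var},
\[
\operatorname{Var}\Big(\sum_{n\in S}s_nZ_{n,j}\Big)\le C|S|\eps^2 .
\]
Take $S=\{n\}$ and use~\eqref{eq:bias}. Projection onto $[\beta_{\min},\beta_{\max}]$ cannot increase the error, so the first two terms of $\mcE$ have second moments at most $CN\eps^2$.

Next take all nodes and $j=0$. Then $\hat F-F(\bu)=z_1+z_2$, where $z_1$ is centered with $\E[z_1^2]\le CN\eps^2$, and $|z_2|\le CN\eps^2$ by~\eqref{eq:bias}. On $[0,\infty)$, the function $\Psi$ is concave, nondecreasing, and zero at the origin. It is therefore subadditive, and $\Psi(z_1+z_2)\le|z_1|+\sqrt{|z_2|}$. The last term of $\mcE$ thus also has second moment at most $CN\eps^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Props.~\ref{prop:static} and~\ref{prop:dynamic}]
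Fix $t$ in epoch $k$, and let $(\bu_i,\lambda_i)$ be the points computed in [S2] at time $t$. The loads are deterministic, so $\bu_i$ is determined by the history before epoch $i$. With constant loads, it is also the nominal price of epoch $i$. Lemma~\ref{lem:est} therefore applies to every update.

Put $a_i=(\E\|\bu_i-\bx^\star(t)\|^2)^{1/2}$. The two lemmas and Minkowski's inequality give
\[
a_{i+1}\le ca_i+C\sqrt N\rho^i,\qquad a_0\le W\sqrt N .
\]
Since $c<\rho$, it follows that $a_i\le C\sqrt N\rho^i$ for $i\le k$. The second inequality of Lemma~\ref{lem:step} then gives
\[
\min\{\eta,1\}\big(\E|\lambda_k-\lambda^\star(t)|^2\big)^{1/2}\le C\sqrt N\eps_k .
\]
For $k=0$, this last bound holds because $\mcY$ is bounded.

The dispatched price differs from $\bu_k$ only in a probe. The distance is at most $W\sqrt N$, and at most $h_kW\sqrt N$ in a local probe of type $1$. By the choice of $b_0$ and $b_1$, both designs satisfy
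\[
\E\|\bx(t)-\bu_k\|^q\le(W\sqrt N\eps_k)^q .
\]
As $q\le2$, we conclude that $(\E[e(t)^q])^{1/q}\le C\sqrt N\eps_k$. Finally, $t\le2\sum_{i\le k}M_i\le C\sigma^2\eps_k^{-1/\gamma}$, and so $\eps_k\le C(\sigma^2/t)^\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:noprobe}]
Here $\mcE\le C\|\hat\bbeta-\bbeta\|+|\zeta(t)|$. Lemma~\ref{lem:step} gives
\begin{multline*}
\|\bx(t+1)-\bx^\star(t+1)\|\le c\|\bx(t)-\bx^\star(t)\|\\
+C\big(\|\hat\bbeta-\bbeta\|+|\zeta(t)|\big)+\Delta_x .
\end{multline*}
Take expectations and sum the geometric series.
\end{IEEEproof}

For the lower bounds, let $J=\lceil N^2/\sigma^2\rceil$, so that $J\le2N^2/\sigma^2$. We use the noise
\begin{equation}\label{eq:noise}
\zeta(t)=\frac NJ\sum_{j=1}^J\varrho_j(t),
\end{equation}
where the $\varrho_j(t)$ are independent with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Its variance is at most $\sigma^2$.

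This noise is realized by $w_n=\delta_n-f_n(x_n)-\zeta/N$. If $\sigma^2=N$, it is also realized by the independent responses $w_n=\delta_n-f_n(x_n)-\varrho_n$. In case (L), we have $1\le f_n\le15/2$ on $\mcI$, so $\delta_n=9$ ensures $w_n\in[0,\delta_n]$.

The next lemma is a form of the subadditivity of the Hellinger distance for sequential experiments; see, e.g.,~\cite{Jayram}. We include a direct proof.

\begin{lemma}\label{lem:tv}
Fix a policy and two instances with noise~\eqref{eq:noise}, the same loads and limits, and aggregate responses $F$ and $\tilde F$. Let $\mathbb P$ and $\tilde{\mathbb P}$ be the joint laws of the policy's random seed and $y(1),\dots,y(T)$. If
\[
\E_{\mathbb P}\sum_{t=1}^T\big(F(\bx(t))-\tilde F(\bx(t))\big)^2\le\frac{\sigma^2}{1280},
\]
then the total variation distance satisfies $\operatorname{TV}(\mathbb P,\tilde{\mathbb P})\le1/2$.\hfill$\Box$
\end{lemma}

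\begin{IEEEproof}
The affinity of two densities is $\int\sqrt{p\tilde p}=1-\frac12\int(\sqrt p-\sqrt{\tilde p})^2$. It is multiplicative over products and does not decrease under measurable maps. Moreover, $\operatorname{TV}^2\le2(1-\text{affinity})$~\cite[Sec.~2.4]{Tsybakov}.

The square root of the density of $\varrho_j$ is absolutely continuous, and its derivative has squared $L^2$ norm $5/2$. Shifting $\varrho_j$ by $z/N$ thus leaves an affinity of at least $1-5z^2/(4N^2)$. Shifting all $J$ variables in this way shifts $\zeta$ by $z$. Hence $\zeta$ and $\zeta+z$ have affinity at least $1-5z^2/(2\sigma^2)$.

Define
\[
S_t=\frac5{2\sigma^2}\sum_{i\le t}\big(F(\bx(i))-\tilde F(\bx(i))\big)^2,
\]
which is determined before $y(t)$ is drawn. Let $\mathbb Q$ be the law under which $y(t)$ is generated from $\tilde F$ if $S_t\le1/128$, and from $F$ otherwise. Let $p_t$ and $q_t$ be the conditional densities of $y(t)$ under $\mathbb P$ and $\mathbb Q$, and let $a_t$ be their affinity.

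Along every history, $\prod_ta_t\ge1-1/128$. Integrating over $y(T),\dots,y(1)$ in turn shows that $\prod_t(\sqrt{p_tq_t}/a_t)$ has integral one. The affinity of $\mathbb P$ and $\mathbb Q$ is therefore at least $1-1/128$, so $\operatorname{TV}(\mathbb P,\mathbb Q)\le1/8$.

The laws $\mathbb Q$ and $\tilde{\mathbb P}$ coincide on $\{S_T\le1/128\}$. By Markov's inequality, $\mathbb P(S_T>1/128)\le1/4$. Hence
\[
\operatorname{TV}(\mathbb Q,\tilde{\mathbb P})\le\mathbb Q(S_T>1/128)\le\tfrac14+\tfrac18 .
\]
Adding the two distances proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:lower}]
We use Assouad's method~\cite{Tsybakov}, together with the idea that accurate decisions are uninformative~\cite{Broder,Shamir}. Nodes are perturbed in opposite pairs, so that the perturbations nearly cancel at the meter. In case (L), it suffices to treat constant loads, because $\gamma_{\rm s}=\gamma_{\rm d}$.

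\emph{Step 1: the instances.} Set $\eps=(\sigma^2/T)^\gamma\le1$, $h=\eps^\theta$, and $\tau=a\eps$. The constant $a\in(0,1/8]$ will be chosen small, and the constants $C$ below do not depend on it. Note that $\tau\le ah$.

Let $\bar l=1$ for constant loads. For varying loads, let $\bar l=\lfloor1/h\rfloor\ge1/(2h)$. For $l=1,\dots,\bar l$, cell $l$ is the interval of length $h$ centered at $x_l^\circ=3+(l-\frac12)h$. All cells lie in $[3,4]$. Fix a smooth function $\Gamma$ supported in $(-\frac12,\frac12)$, with $\Gamma(0)=0$ and $\Gamma'(0)=1$. Put
\[
\chi_l(x)=\begin{cases}\tau x&\text{in case (L)},\\ \tau h\,\Gamma\big((x-x_l^\circ)/h\big)&\text{in case (H)}.\end{cases}
\]
Let $N'=\lfloor N/2\rfloor\ge N/3$. For signs $\omega\in\{\pm1\}^{N'\times\bar l}$, define
\begin{align*}
f_{2i-1}(x)&=x+\textstyle\sum_l\omega_{il}\chi_l(x),\\
f_{2i}(x)&=x-\textstyle\sum_l\omega_{il}\chi_l(x).
\end{align*}
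If $N$ is odd, let $f_N(x)=x$. Write $F_\omega$ for the aggregate response.

In case (L), Assumptions~\ref{as:resp} and~\ref{as:curv} hold with the constants~\eqref{eq:ref} for every $\tau\le1/8$. In case (H), the supports of the $\chi_l$ are disjoint, so the $j$th derivative of the perturbation is bounded by $C\tau h^{1-j}$ for $j\le r+1$. Its first two derivatives are thus bounded by $Ca$. Its $r$th derivative has increments at most
\[
C\tau h^{1-r}\min\{1,|x-x'|/h\}\le Ca|x-x'|^{\alpha-r},
\]
because $\tau h^{1-\alpha}=a$. The unperturbed slope is $1$ and the unperturbed curvature is $3$. Both assumptions therefore hold for small $a$.

Load \emph{level} $l\ge1$ means $d_n=3x_l^\circ$ for all $n$. At this level,
\[
\partial_{x_n}\mcL(\bx,1)=f_n(x_n)+x_nf_n'(x_n)+x_n-3x_l^\circ .
\]
At $x_n=x_l^\circ$, this equals $\omega_{il}\big(\chi_l(x_l^\circ)+x_l^\circ\chi_l'(x_l^\circ)\big)$ for $n=2i-1$, and its negative for $n=2i$. The factor multiplying $\omega_{il}$ lies in $[3\tau,8\tau]$, and the curvature lies in $[2,4]$. The two minimizers thus lie on opposite sides of $x_l^\circ$, at distances in $[3\tau/4,4\tau]$. Hence the minimizer $\bx^\star$ of $\mcL(\cdot,1)$ satisfies
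\begin{equation}\label{eq:sep}
\tau\le\omega_{il}(x_{2i}^\star-x_{2i-1}^\star)\le8\tau .
\end{equation}

Since $4\tau\le h/2$, all entries of $\bx^\star$ lie in cell $l$. On that cell, flipping $\omega_{il}$ only exchanges the two nodes of pair $i$. So $F_\omega(\bx^\star)$ does not depend on $\omega$. Choose $\pref$ such that $\tilde p_0=F_\omega(\bx^\star)+\eta$. Then $(\bx^\star,1)$ is a saddle point, and the loads and the limit reveal nothing about $\omega$.

In case (H), we also use level $0$, with $d_n=3$ and $\tilde p_0=N+\eta$. Its optimal price is $\bx^\star=\1$ for every $\omega$.

Constant loads stay at level $1$. Varying loads stay at level $0$ up to time $T$, and then move to some level $l\ge1$. In both cases, the law of the history up to $T$ depends only on $\omega$. We write $\E_\omega$ for the corresponding expectation.

\emph{Step 2: little information forces a large error.} Let $\omega^{il}$ be $\omega$ with the entry $(i,l)$ flipped. Let $V$ be the uniform average, over $(\omega,i,l)$, of
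\[
\E_\omega\sum_{t=1}^T\big(F_\omega(\bx(t))-F_{\omega^{il}}(\bx(t))\big)^2 .
\]
We claim that
\begin{equation}\label{eq:test}
V\le\sigma^2/2560\quad\Longrightarrow\quad R_1(T+1)\ge\tau\sqrt N/20 .
\end{equation}

Suppose that $V\le\sigma^2/2560$. By Markov's inequality, Lemma~\ref{lem:tv} applies to $\omega$ and $\omega^{il}$ for at least half of the triples. Guess $\omega_{il}$ by the sign of $x_{2i}-x_{2i-1}$, with ties resolved as $+1$, where $\bx$ is the price that the policy dispatches at time $T+1$ under level $l$. For the triples above, the error probabilities under $\omega$ and $\omega^{il}$ add up to at least $1/2$. The average error probability over all triples is therefore at least $1/8$.

For some $\omega$ and $l$, the fraction $U$ of wrongly guessed pairs thus has $\E_\omega[U]\ge1/8$. By~\eqref{eq:sep}, each such pair contributes at least $\tau^2/2$ to $\|\bx-\bx^\star\|^2$. Hence
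\[
\|\bx-\bx^\star\|\ge\tau\sqrt{N'U/2}\ge\tau U\sqrt{N/6}.
\]
Taking expectations proves~\eqref{eq:test}, since $8\sqrt6<20$.

\emph{Step 3: a small error gives little information.} We prove~\eqref{eq:lower} with $c_0=a/20$. We may assume that
\begin{equation}\label{eq:small}
\frac1T\sum_{t=1}^TR_q(t)^q\le(\tau\sqrt N)^q,
\end{equation}
since~\eqref{eq:lower} is immediate otherwise. We will use $\min\{A^2,B^2\}\le A^qB^{2-q}$ for $A,B\ge0$.

For constant loads, flipping $\omega_{i1}$ changes $F_\omega(\bx)$ by
\[
2|\chi_1(x_{2i})-\chi_1(x_{2i-1})|\le C\tau\min\{|x_{2i}-x_{2i-1}|,h\}.
\]
Together with~\eqref{eq:sep}, this gives
\begin{multline}\label{eq:info}
\sum_i\big(F_\omega(\bx)-F_{\omega^{i1}}(\bx)\big)^2\\
\le C\tau^2\big(\min\{\|\bx-\bx^\star\|^2,Nh^2\}+N\tau^2\big).
\end{multline}
Divide by $N'$, sum over $t$, and use~\eqref{eq:small} and $\tau\le h$. By the definition of $\gamma_{\rm s}$,
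\[
V\le CT\tau^{q+2}h^{2-q}=Ca^{q+2}\sigma^2 .
\]

For varying loads, flipping $\omega_{il}$ changes $F_\omega(\bx)$ by at most $C\tau h$, and only if a price of pair $i$ lies in cell $l$. Up to time $T$, the optimum is $\1$. The number of prices in $[3,4]$ is thus at most $\min\{\|\bx-\1\|^2,N\}$, and
\[
\sum_{i,l}\big(F_\omega(\bx)-F_{\omega^{il}}(\bx)\big)^2\le C\tau^2h^2\|\bx-\1\|^qN^{1-q/2}.
\]
Divide by $N'\bar l\ge N/(6h)$, sum over $t$, and use~\eqref{eq:small}. By the definition of $\gamma_{\rm d}$,
\[
V\le CT\tau^{q+2}h^3=Ca^{q+2}\sigma^2 .
\]

In both cases $V\le Ca^3\sigma^2$. For small $a$,~\eqref{eq:test} applies, and $R_q\ge R_1$ gives~\eqref{eq:lower}.

Finally, suppose that $R_q(t)\le A\sqrt N(\sigma^2/t)^\gamma$ for all large $t$. Since $R_q$ is bounded and $q\gamma\le1/2$, the left side of~\eqref{eq:lower} is at most $(2A+o(1))\sqrt N(\sigma^2/T)^\gamma$. Hence $A\ge c_0/2$.
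\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:trade}]
The bound on $R_1$ follows from Proposition~\ref{prop:static}. Its proof also shows that $\E\|\bu_k-\bx^\star\|^2\le CN\eps_k^2$. A probe occurs with probability $\eps_k^q$, so $R_2(t)^2\le CN\eps_k^q=O(t^{-q/(q+2)})$.

Conversely, suppose that a policy has $R_1(t)\le At^{-1/(q+2)}$ for some $A>0$, and $R_2(t)^2=o(t^{-q/(q+2)})$. In case (L), Steps~1 and~2 above and the bound~\eqref{eq:info} hold for any $\tau\in(0,1/8]$. Take $\tau=20AT^{-1/(q+2)}$ with $T$ large. By~\eqref{eq:info},
\[
V\le C\tau^2\sum_{t=1}^TR_2(t)^2+CT\tau^4 .
\]
The sum is $o(T^{2/(q+2)})$, and $T\tau^4\to0$ because $q<2$. Thus $V\to0$. For large $T$,~\eqref{eq:test} gives $R_1(T+1)\ge A\sqrt N\,T^{-1/(q+2)}$, a contradiction.
\end{IEEEproof}

\end{document}
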